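# Imitation Learning in Discounted Linear MDPs with a Myopic Policy Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial imitation learning pairs a simple cost player with a policy player that performs reinforcement learning. We ask whether the policy player can instead pick the action with the smallest immediate cost, with no planning and no exploration. It can, provided that the cost player controls its *linear swap regret*. For features closed under the expert's transition operator, a class containing all linear MDPs, no weaker affine notion of regret suffices. The resulting algorithms also need fewer interactions than those based on reinforcement learning. In dimension $d$ and with effective horizon $H$, they use $\widetilde O(d^2H^2/\epsilon^2)$ episodes in general and $\widetilde O(dH^3/\epsilon^2)$ episodes in the model of Viano, Skoulakis and Cevher.

## 1 Introduction

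In imitation learning (IL), an agent must compete with an expert policy $\pi_E$ under a cost that it never observes. It has two sources of data: a fixed set of demonstrations, and its own episodes in the Markov Decision Process (MDP). We consider discounted problems with effective horizon $H=(1-\gamma)^{-1}$ and features $\phi(s,a)\in\mathbb R^d$.

ILARL, the algorithm of Viano, Skoulakis and Cevher [1], treats IL as a game, as do [4, 5]. A cost player runs online gradient ascent on the gap between the learner's and the expert's features. A policy player then solves a reinforcement learning (RL) problem with adversarial costs. Exploration bonuses, value regression and slow policy updates all belong to this second player, and [1] remarks that greedy updates break its discounted analysis. The later improvement [3] keeps this design and supplies a better RL routine. We ask whether the work can be divided in the opposite way.

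**Question.** *Suppose that the policy player answers each cost $c$ with the myopic rule $\pi(s)\in\arg\min_a c(s,a)$. Which guarantee must the cost player provide for imitation to succeed, and how many episodes does this take?*

**Our contribution.**

- **We identify the required guarantee.** The cost player must have no regret against constant costs and against linear transformations of its own past costs (Theorem 1). The cost player of ILARL does not suffice: with myopic responses it can remain $\Omega(H)$-suboptimal forever.
- **We improve the known interaction bounds.** Our algorithms have regret $\widetilde O(dH\sqrt K+d^2H^2)$ and $\widetilde O(H^{3/2}\sqrt{dK})$ over $K$ episodes, plus the usual error from finite demonstrations. The first has optimal $H$ dependence in its leading term and the second has optimal $d$ dependence, up to logarithms (Proposition 3).
- **We cover MDPs in which the RL subproblem is intractable.** The first bound holds in a class where RL needs exponentially many episodes (Proposition 2).

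**Related Works.** Table 1 lists algorithms that see the expert only through its features.

| Algorithm | Setting | Policy player | Expert traj. | MDP traj. |
|---|---|---|---|---|
| PPIL [2] | Linear MDP, excitation $\beta$ | regularized RL | $dH^2/\epsilon^2$ | $d^2H^9/(\beta^6\epsilon^5)$ |
| ILARL [1] | Assumption 1 | optimistic RL | $dH^2/\epsilon^2$ | $d^3H^8/\epsilon^4$ |
| FRA-IL [3] | Linear MDP | optimistic RL | $dH^2/\epsilon^2$ | $(d^3H^3+dH^{9/2})/\epsilon^2$ |
| **Algorithm 1** | Assumption 2 (includes linear MDPs) | myopic | $dH^2/\epsilon^2$ | $d^2H^2/\epsilon^2$ |
| **Algorithm 2** | Assumption 1 | myopic | $dH^2/\epsilon^2$ | $dH^3/\epsilon^2$ |

*Table 1. Logarithms are omitted and $\epsilon\le1$. The FRA-IL entry follows from the regret bound of [3] with $HK$ transitions. For costs in the Euclidean unit ball, the RL-based methods can drop the factor $d$ in the expert column. We do not obtain that refinement.*

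The closest earlier idea is FAIL [6], which avoids strategic exploration when the discriminators are closed under the expert's Bellman operator. It works in finite horizon, needs the expert's distribution at every stage, and trains a nonstationary policy stage by stage. We borrow its closure condition. Our learner, however, sees only features pooled over time, plays stationary policies, and has a regret guarantee. Other methods that avoid exploration use resets to expert states [7], the expert's states and actions [8], or expert queries [9].

Swap regret minimization through fixed points goes back to [10, 11], and [12, 13, 14] treat linear deviations on convex bodies. Our cost players combine this scheme with online Newton updates [15], gauge projections [16] and Prod [17]. The quadratic penalty we use appears in LS-IQ [18], and [19] shows that it absorbs sampling noise when paired with optimistic RL. We know of no earlier use of swap regret as a substitute for RL in imitation.

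## 2 Background and Notation

The state space is countable and the action set is finite. The kernel $P$ and the initial distribution $\nu_0$ are unknown. We write $z=(s,a)$, and $\Phi$ is the known matrix with rows $\phi(z)^\top$.

An episode starts from $\nu_0$ and stops after each action with probability $1-\gamma$. It is therefore a sequence $\tau=(z_0,\dots,z_{n-1})$ of mean length $H$, whose last pair is distributed as the occupancy measure $d^\pi$. Let $\mu^\pi=\Phi^\top d^\pi$. The value of $\pi$ under the cost $\Phi u$ is $H\langle u,\mu^\pi\rangle$.

**Imitation learning.** The expert is an arbitrary stationary policy, and $\mathcal D_E$ holds $N$ independent expert episodes. We write $\mu^E=\mu^{\pi_E}$ and $b=\mathbb E_{\pi_E}\phi(z_0)$. A policy is *greedy for $w$* if, at every state $s$, it is supported on $\arg\min_a\langle\phi(s,a),w\rangle$. Throughout, $C$ is a universal constant that may change between lines, and $\iota=\log(3KNH/\delta)$.

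### 2.1 Setting

The first assumption is the model of [1], with $\|\cdot\|_{1,\infty}$ read as in its Appendix A.

**Assumption 1 ($\ell_1$-normalized linear MDP).** $P=\Phi M$, where every row of $\Phi$ and of $M$ has $\ell_1$ norm at most $1$.

Let $(P_Ef)(z)$ be the mean of $f(s',a')$ for $s'\sim P(\cdot|z)$ and $a'\sim\pi_E(\cdot|s')$.

**Assumption 2 (Expert-closed features).** There is a known norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $\mathcal W$ and dual norm $\|\cdot\|_*$, such that $\|\phi(z)\|_*\le1$ for all $z$. There is also an unknown matrix $T$ with $P_E\Phi=\Phi T$ and $T\mathcal W\subseteq\mathcal W$.

By John's theorem we may choose coordinates in which $\|w\|\le\|w\|_2\le\sqrt d\,\|w\|$.

In a linear MDP, $P_E\Phi=\Phi T$ holds with $T=M\Phi_E$, where $\Phi_E$ has rows $\sum_a\pi_E(a|s)\phi(s,a)^\top$. Hence Assumption 1 implies Assumption 2 with the $\ell_\infty$ norm. Any linear MDP whose features are bounded and span $\mathbb R^d$ satisfies Assumption 2 with $\|w\|=\|\Phi w\|_\infty$.

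The true cost is $\Phi u$ for an unknown $u\in\mathcal W$. Under Assumption 1 we take $\mathcal W=[-1,1]^d$, which contains the Euclidean ball used in [1]. We measure
$$\mathrm{Regret}(K)=H\sup_{u\in\mathcal W}\sum_{k=1}^K\langle u,\mu^{\pi^k}-\mu^E\rangle .$$

## 3 Main Results and techniques

For a finite sequence $(w^k,g^k)$ in $\mathcal W\times\mathbb R^d$ and a map $\psi:\mathcal W\to\mathcal W$, let
$$R(\psi)=\sum_k\langle g^k,\psi(w^k)-w^k\rangle .$$
The sequence has *no $\Psi$-regret* if $R(\psi)\le0$ for all $\psi\in\Psi$. Constant maps give external regret. By linear swap regret we mean regret against constant and linear maps; part of the literature includes all affine maps. The sequence is a *myopic play* if $g^k=\mu^{\pi^k}-\mu^E$ with $\pi^k$ greedy for $w^k$.

**Theorem 1.** *Fix the norm. Let $\Psi$ be a family of affine self-maps of $\mathcal W$ that contains the constant maps. The following are equivalent.*

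*(a) For every $\gamma$ and every MDP and expert satisfying Assumption 2, each myopic play with no $\Psi$-regret has $\mathrm{Regret}(K)=0$.*

*(b) Each sequence with no $\Psi$-regret has no regret against any linear self-map of $\mathcal W$.*

As in [1], an algorithm is $\epsilon$-suboptimal if the expected value of its output exceeds the expert's by at most $\epsilon$. Let $\epsilon,\epsilon_E\le1$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 is $(\epsilon+\epsilon_E)$-suboptimal with $\widetilde O(d^2H^2/\epsilon^2)$ episodes and $\widetilde O(dH^2/\epsilon_E^2)$ demonstrations.*

**Theorem 3.** *Under Assumption 1, Algorithm 2 is $(\epsilon+\epsilon_E)$-suboptimal with $\widetilde O(dH^3/\epsilon^2)$ episodes and $\widetilde O(dH^2/\epsilon_E^2)$ demonstrations.*

### 3.1 Technique overview

**Online-to-batch conversion.** The output is drawn uniformly from $\pi^1,\dots,\pi^K$. Its expected suboptimality is at most $\mathbb E\,\mathrm{Regret}(K)/K$, and $\mathrm{Regret}(K)\le2HK$ always. Theorems 2 and 3 thus follow from the high-probability bounds in Theorems 4 and 5, with $\delta$ of order $\epsilon/H$.

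**Regret decomposition.** Let $\pi$ be greedy for $w$. Its state occupancy is $(1-\gamma)\nu_0+\gamma P^\top d^\pi$, and at each state it pays no more than the expert would. Hence
$$\langle w,\mu^\pi\rangle\le(1-\gamma)\langle w,b\rangle+\gamma\langle Tw,\mu^\pi\rangle .\tag{1}$$
The expert satisfies (1) with equality, so $\langle w-\gamma Tw,\mu^\pi-\mu^E\rangle\le0$. Define
$$\psi_u(w)=\gamma Tw+(1-\gamma)u .$$
This is the expert's normalized Bellman operator, and it maps $\mathcal W$ into itself. The last inequality reads $(1-\gamma)\langle u,\mu^\pi-\mu^E\rangle\le\langle\psi_u(w)-w,\mu^\pi-\mu^E\rangle$. Every myopic play therefore satisfies
$$\mathrm{Regret}(K)\le H^2\sup_{u\in\mathcal W}R(\psi_u).\tag{2}$$
Unlike the decomposition in [1], this bound has no term for the policy player. The unknown dynamics enter only through the comparator of the cost player.

**Improving the horizon dependence.** Inserting a worst-case swap regret bound into (2) would multiply every sampling error by $H^2$. We instead give the cost player a slightly concave payoff. The comparator $\psi_u$ averages over next states, so it then earns a Jensen gap. This gap pays for the noise in both the learner's episodes and the demonstrations.

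## 4 Warm up: Which Regret Must the Cost Player Control?

**Proposition 1.** *Let $\gamma>5/6$. There is an MDP with $d=4$ satisfying Assumption 1 in which the following holds. Run projected gradient ascent on the Euclidean ball from $w^1=0$, with exact gradients and any positive step sizes, against greedy responses with uniform tie-breaking. Then $\mathrm{Regret}(K)\ge\frac38H(K-1)$.*

*Proof.* There are a good and a bad absorbing state, with features $e_1$ and $e_2$. Rows 1 and 3 of $M$ lead to the good state, and rows 2 and 4 to the bad one. At the initial state, the expert's action has feature $\frac14e_2+\frac34e_3$ and the other action has feature $\frac14e_1+\frac34e_4$.

Switching to the other action changes the first feature by $x=\frac14(1,-1,-3,3)$. It changes $\mu^\pi$ by $g=(1-\gamma)x+\frac\gamma2(e_2-e_1)$. We have
$$\langle g,x\rangle=(5-6\gamma)/4<0,\qquad g_2=(3\gamma-1)/4>3/8 .$$
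The first gradient is $g/2$. By induction, for $k\ge2$ the cost $w^k$ is a positive multiple of $g$, the other action is greedy, and $g^k=g$. Now take $u=e_2$. ∎

External regret over the cube is insufficient too. In the same MDP, let the expert mix the two actions equally. The costs $\pm(e_2-e_1)$ then produce the gaps $\pm g/2$. The sign sequence $(+,+,-)$ gains $3g_2>9/8$, while the best fixed cost gains $\|g/2\|_1=1/2$. Yet $\sum_kg^k\ne0$.

Theorem 1 extends this failure, within Assumption 2, to every family $\Psi$ that violates (b). The proof in Appendix A.1 turns a sequence with positive linear swap regret into a myopic play.

## 5 Imitation Learning in Infinite Horizon MDPs

Let $h(y)=y-\frac\alpha2y^2$ and $\bar w=(w,1)\in\mathbb R^{d+1}$. After the learner's episode $\tau^k$, the payoff of the cost player is
$$U_k(w)=\sum_{z\in\tau^k}h(\langle\phi(z),w\rangle)+\frac1N\sum_{\tau\in\mathcal D_E}\sum_{z\in\tau}h(-\langle\phi(z),w\rangle).$$

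> **Algorithm 1: Myopic Imitation via Swap Regret (MISR).** Input: $\alpha\in(0,1]$ and $B\ge1$. For $k=1,\dots,K$:
> 1. Let $A_k\in\mathbb R^{d\times(d+1)}$ minimize $F_k(A)=\|A\|_F^2+\sum_{j<k}\big(B-\langle\tilde g^j,A\bar w^j-w^j\rangle\big)^2$.
> 2. Find $w^k\in\mathcal W$ and $\lambda_k\ge1$ with $A_k\bar w^k=\lambda_kw^k$, such that $\lambda_k=1$ or $\|w^k\|=1$.
> 3. Run a policy $\pi^k$ greedy for $w^k$ for one episode. Set $g^k=\nabla U_k(w^k)$.
> 4. If $\lambda_k=1$, set $\tilde g^k=g^k$. Otherwise set $\tilde g^k=g^k-\max\{\langle g^k,w^k\rangle,0\}\,\zeta^k$, where $\zeta^k$ is a subgradient of $\|\cdot\|$ at $w^k$.

**Theorem 4.** *Let $L=\lceil H\iota\rceil$, $\alpha=\min\{1,\sqrt{\iota(d^2/K+d/N)}\}$ and $B=64(L+1/\alpha)$. Under Assumption 2, with probability at least $1-5\delta$,*
$$\mathrm{Regret}(K)\le CH\Big(d\sqrt{K\iota}+d^2H\iota^2+K\sqrt{d\iota/N}\Big).$$

The proof is in Appendix A.2. It combines a second-order swap regret bound (Lemma 2) with an exponential inequality for one episode (Lemma 3).

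**Remark 1.** The demonstrations enter only through the first two moments of their features. Step 1 is a rank-one update costing $O(d^4)$ operations. Step 2 is a scalar root-finding problem (Lemma 1). Steps 2 and 4 evaluate the norm, which is trivial under Assumption 1. In a general linear MDP this requires maximizing $|\langle\phi(z),w\rangle|$ over $z$, an oracle that FRA-IL does not need.

Theorem 4 cannot be obtained from a general-purpose RL routine for the same class of MDPs. The following separation is analogous to the one in [6].

**Proposition 2.** *Let $d\ge3$ be odd and $H\ge8$. Consider any learner that knows the cost, has no demonstrations, and uses $K$ episodes with $(K+1)H\le\frac14e^{(d-1)/16}$. On some instance satisfying Assumption 2 with the $\ell_\infty$ norm, its expected value exceeds the expert's by at least $H/4$.*

## 6 An improvement for $\ell_1$-normalized features

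Assumption 1 forces $\Phi$ and $M$ to be stochastic matrices up to signs (Lemma 4). We may therefore replace $\phi$ by its entrywise absolute value, which is a probability vector. Each row of $T$ is then a distribution, and one experts algorithm per row suffices.

In this section $h(y)=y-y^2/2$, applied entrywise to vectors. Let
$$\mathcal G=\{0\}\cup\{\pm2^{-j}:0\le j\le\lceil\log_2K\rceil\},\qquad\mathcal J=[d]\sqcup\mathcal G .$$
We extend every $w\in\mathbb R^d$ by setting $w_j=j$ for $j\in\mathcal G$.

> **Algorithm 2: MISR-Prod.** Let $m$ be the average of $\phi(z)$ over all pairs in $\mathcal D_E$. Let $Q^1\in\mathbb R^{d\times\mathcal J}$ have all entries equal to $1/|\mathcal J|$. For $k=1,\dots,K$:
> 1. Solve the linear system $w^k_i=\sum_{j\in\mathcal J}Q^k_{ij}w^k_j$, $i\in[d]$.
> 2. Run a policy $\pi^k$ greedy for $h(w^k)$ for one episode. Let $x^k$ be the feature of its last pair.
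> 3. Set $g^k_i=x^k_i(1-w^k_i)-m_i(1+w^k_i)$.
> 4. Set $Q^{k+1}_{ij}=Q^k_{ij}\big(1+\frac1{16}g^k_i(w^k_j-w^k_i)\big)$.

Like ILARL, this algorithm uses only the expert's mean feature. It has no step size to tune, and an update costs $O(d^3+d\log K)$ operations.

**Theorem 5.** *Under Assumption 1, with probability at least $1-5\delta$,*
$$\mathrm{Regret}(K)\le CH\Big(\sqrt{dHK\iota}+K\sqrt{d\iota/N}\Big).$$
*On the same event, every $J\subseteq[d]$ satisfies*
$$\sum_{k=1}^K\sum_{i\in J}x^k_i\le3K\sum_{i\in J}m_i+Cd\iota\,(H+K/N).$$

The second bound quantifies the absence of exploration. When $N\ge K/H$, the learner's samples put total weight $\widetilde O(dH)$ on coordinates that never occur in the demonstrations.

Finally, we give a lower bound for our criterion. Related bounds appear in [3].

**Proposition 3.** *Let $d$ be even and $K\ge d$. For any $N$, any learner that sees only the feature sequences of the demonstrations has $\mathbb E\,\mathrm{Regret}(K)\ge H\sqrt{dK}/23$ on some instance satisfying Assumption 1.*

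## 7 Conclusions

In discounted linear MDPs, a cost player with low linear swap regret makes the RL step of adversarial imitation unnecessary, and removing that step improves the interaction bounds. Three questions remain:

- Can a myopic method attain regret $H\sqrt{dK}$?
- Can the norm oracle of Remark 1 be removed?
- Does the necessity part of Theorem 1 hold within linear MDPs alone? Section 4 shows this only for external regret.

## A Omitted Proofs

In the constructions, states with fewer actions are padded with duplicate actions.

### A.1 Proof of Theorem 1

Suppose (b) holds. A myopic play with no $\Psi$-regret has $R(\psi_u)=\gamma R(T)+(1-\gamma)R(w\mapsto u)\le0$, and (2) gives (a).

Now suppose (b) fails. Take a sequence with no $\Psi$-regret and a linear self-map $T$ with $R(T)>0$.

We may assume $\bar g:=\sum_kg^k\ne0$. Otherwise, append a round with a small $g\ne0$ and $w\in\arg\max_{\mathcal W}\langle g,\cdot\rangle$. This increases no $R(\psi)$ and keeps $R(T)>0$.

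Choose $\gamma\in(0,1)$ with $R(\gamma T)>0$. Put $D=I-\gamma T^\top$ and $G=\sum_kg^k(w^k)^\top$. Then $D$ is invertible and $\operatorname{tr}(DG)=-R(\gamma T)<0$.

*Spreading the regret over the rounds.* There is an orthonormal basis with $v_i^\top DGv_i=\operatorname{tr}(DG)/d$ for all $i$. To find it, pick a unit vector at which the quadratic form equals its mean on the sphere, and recurse on the orthogonal complement. For $v\in\{\pm v_1,\dots,\pm v_d\}$, let
$$w_v=\varepsilon v,\qquad g_v=\frac{Gv}{2\varepsilon}+\frac{\bar g}{2d}.$$
Then $\sum_vg_v=\bar g$ and $\sum_vg_vw_v^\top=G$. Regret against an affine map depends only on these two sums, so the new sequence has no $\Psi$-regret. For small $\varepsilon>0$, every $v$ satisfies $w_v\in\mathcal W$ and $\langle v,Dg_v\rangle<0$.

*The MDP.* It has three kinds of states.

- A state $[p]$ has one action, with feature $p$, leading to $[T^\top p]$.
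- At the initial state, the expert's action has feature $0$ and leads to $[0]$. For each $v$ there is another action, with feature $q_v=-\xi v$, leading to a state $s_v$.
- At $s_v$, the expert's action has feature $T^\top q_v$. A second action has feature $T^\top q_v+x_v$, where $x_v=(\kappa Dg_v-q_v)/\gamma$. Here an action with feature $p$ leads to $[T^\top p]$.

We keep only the countably many reachable states. After any pair $z$, the expert's next feature is $T^\top\phi(z)$, so $P_E\Phi=\Phi T$. Choose $\kappa>0$ small and then $\xi>0$ much smaller. All features then have dual norm at most $1$, and $\langle v,x_v\rangle<0$ for every $v$.

The policy greedy for $w_v$ moves to $s_v$ and takes the second action there. Its feature expectation is
$$(1-\gamma)D^{-1}(q_v+\gamma x_v)=(1-\gamma)\kappa g_v,$$
while $\mu^E=0$. We obtain a myopic play with no $\Psi$-regret whose gaps sum to $(1-\gamma)\kappa\bar g\ne0$. So (a) fails, and repeating the play gives linear regret. ∎

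### A.2 Proof of Theorem 4

Let $\mathcal U$ be a $\frac12$-net of $\mathcal W$ with at most $5^d$ points. Restricting the supremum in $\mathrm{Regret}(K)$ to $\mathcal U$ loses at most a factor $2$. Put $\ell=\log(5^d/\delta)$.

For $u\in\mathcal U$, let $c_k$ be the cost $\Phi u$ at the last pair of $\tau^k$. Let $\hat c$ be the average of this cost over the last pairs of the demonstrations. With $S$ as in Lemma 3, let $S_k=S(\tau^k;w^k,u)$.

*Good events.* With probability at least $1-5\delta$, the following five statements hold for all $u\in\mathcal U$.

(i) All $K+N$ episodes have length at most $L$. Indeed, $(K+N)\gamma^L\le\delta$.

(ii) $\sum_k\langle u,\mu^{\pi^k}\rangle\le\sum_kc_k+\sqrt{2K\ell}$, by Azuma's inequality.

(iii) $\hat c\le\langle u,\mu^E\rangle+\sqrt{2\ell/N}$, by Hoeffding's inequality.

(iv) For all $w\in\mathcal W$,
$$\frac1N\sum_{\tau\in\mathcal D_E}S(\tau;-w,-u)\ge-\varepsilon,\qquad\varepsilon:=\frac{4(\ell+d\log(3NL))}{\alpha N}+\frac6N .$$
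To see this, apply Lemma 3 with $\kappa=\alpha/4$ and Markov's inequality on a $\frac1{NL}$-net of $\mathcal W$ with at most $(3NL)^d$ points. Under (i), $S$ is $6L$-Lipschitz in $w$.

(v) $\sum_k(S_k-S_k^2/B)\ge-B\ell$.

To prove (v), let $x=S_k/B$. If $|\tau^k|\le L$, then $|S_k|\le4L$ and $|x|\le\frac1{16}$. For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$, so
$$e^{-x+x^2}\le1-x+3x^2\le\tfrac{15}{16}+\tfrac1{16}e^{-16x}.$$
Since $16/B\le\alpha/4$, Lemma 3 shows that $\mathbf 1\{|\tau^k|\le L\}e^{-x+x^2}$ has conditional mean at most $1$. Markov's inequality for the product over $k$ gives (v).

*The comparator's gain.* By concavity of $U_k$ and the definition of $S$,
$$\langle g^k,\psi_u(w^k)-w^k\rangle\ge U_k(\psi_u(w^k))-U_k(w^k)\ge S_k+y_k,\qquad y_k:=c_k-\hat c-\alpha-\varepsilon .$$
The second inequality uses three facts. The identity $\psi_{-u}(-w)=-\psi_u(w)$ lets us apply (iv). The initial terms contribute $-h(\langle b,w^k\rangle)-h(-\langle b,w^k\rangle)\ge0$. The terminal terms satisfy $h(y)\ge y-\alpha/2$.

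*Conclusion.* Assume $\varepsilon\le1$, since otherwise (3) below is trivial. Then $|y_k|\le4$. By (i), $\|g^k\|_*\le4L\le B/4$.

Apply Lemma 2 with $r_k=S_k+y_k$. Using $r_k^2\le2S_k^2+32$ and (v), we get
$$\sum_ky_k\le Bd^2\big(1+\log(1+B^2K)\big)+B\ell+16K/B .$$
Now use (ii), (iii) and $16/B\le\alpha/4$. The square-root terms are absorbed by the AM–GM inequality, which leaves
$$\frac1K\sum_k\langle u,\mu^{\pi^k}-\mu^E\rangle\le C\Big(\alpha+\frac{d\iota}{\alpha N}+\frac{d^2\iota}{\alpha K}+\frac{d^2H\iota^2}K\Big).\tag{3}$$
If $\alpha<1$, its definition gives the theorem. If $\alpha=1$, the theorem follows from $\mathrm{Regret}(K)\le2HK$. ∎

### A.3 Proof of Theorem 5

Both claims are trivial if $N<6d\iota$, so assume otherwise. By Lemma 4, the matrices $T$ and $\Gamma=\gamma T+(1-\gamma)\mathbf 1b^\top$ are stochastic.

*Step 1: regret of one row.* Suppose $Q^k$ is stochastic with positive entries. Its linear system is then the fixed-point equation of a sup-norm contraction of $[-1,1]^d$, so $w^k$ is well defined and lies in the cube. This equation shows that the update preserves row sums. Entries stay positive because $|g_i^k(w_j^k-w_i^k)|\le4$. By induction, these properties hold for all $k$.

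Since $Q^{K+1}_{ij}\le1$ and $\log(1+t)\ge t-t^2$ for $|t|\le\frac14$,
$$\sum_k\Big[g^k_i(w^k_j-w^k_i)-\tfrac1{16}(g^k_i)^2(w^k_j-w^k_i)^2\Big]\le16\log|\mathcal J| .$$
Write $\Delta^\pm_{ij}=h(\pm w_j)-h(\pm w_i)$. Dropping the index $k$, we have $g_i^2\le4(x_i+m_i)$ and
$$g_i(w_j-w_i)=x_i\Delta^+_{ij}+m_i\Delta^-_{ij}+\tfrac12(x_i+m_i)(w_j-w_i)^2 .$$
Let $Z^\pm_{ij}(w)=\Delta_{ij}^\pm+\frac14(w_j-w_i)^2$. Then for all $i\in[d]$ and $j\in\mathcal J$,
$$\sum_k\big[x^k_iZ^+_{ij}(w^k)+m_iZ^-_{ij}(w^k)\big]\le16\log|\mathcal J|.\tag{4}$$

*Step 2: the comparator.* Define
$$Y^\pm_i(w)=\sum_{j\in[d]}\Gamma_{ij}\big[\Delta^\pm_{ij}+\tfrac1{12}(w_j-w_i)^2\big].$$
Fix $u\in\mathcal G^d$. The inequality $\frac1{12}(w_j-w_i)^2\le\frac14[w_j^2+u_i^2+(u_i-w_i)^2]$ gives
$$\gamma\sum_jT_{ij}Z^\pm_{ij}+(1-\gamma)Z^\pm_{i,u_i}\ge Y_i^\pm+(1-\gamma)\Big[\pm u_i-\tfrac34u_i^2\mp\langle b,w\rangle\Big].$$
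Average (4) over $j$ with these weights and sum over $i$. The terms $\langle b,w^k\rangle$ cancel, because $x^k$ and $m$ are probability vectors. With $\bar x=\frac1K\sum_kx^k$ and $u^2$ the entrywise square,
$$\frac KH\Big[\langle\bar x-m,u\rangle-\tfrac34\langle\bar x+m,u^2\rangle\Big]\le16d\log|\mathcal J|-\sum_k\langle x^k,Y^+(w^k)\rangle-\sum_k\langle m,Y^-(w^k)\rangle.\tag{5}$$

*Step 3: the learner's noise.* Fix $z$, $w$ and a sign. Draw $i\sim\phi(z)$ and $j\sim\Gamma_{i\cdot}$, and let $X=\Delta^\pm_{ij}/48$. Put $y(z)=\langle\phi(z),Y^\pm(w)\rangle/48$.

Since $|\Delta_{ij}^\pm|\le\min\{2,2|w_j-w_i|\}$, we have $|X|\le\frac1{24}$ and $y(z)\ge\mathbb E[X+X^2]$. Therefore
$$e^{-y(z)}\le\mathbb Ee^{-X-X^2}\le1-\mathbb EX,\qquad\mathbb Ee^X\le1+\mathbb E[X+X^2]\le e^{y(z)}.\tag{6}$$
Take the plus sign, $w=w^k$ and $z\sim d^{\pi^k}$. The mean of $48X$ is then $\langle\mu^{\pi^k},\Gamma h(w^k)-h(w^k)\rangle$, which is nonnegative by (1). The first part of (6) and Markov's inequality give, with probability at least $1-\delta$,
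$$-\sum_k\langle x^k,Y^+(w^k)\rangle\le48\log(1/\delta).$$

*Step 4: the expert's noise.* Concatenate infinitely many expert episodes as follows. At $z_t$, draw $i_t\sim\phi(z_t)$. Then draw the next state from row $i_t$ of $M$ with probability $\gamma$, and otherwise restart from $\nu_0$. The dataset consists of the $n_E$ pairs before the $N$-th restart.

Let $\mathcal F_t$ contain all draws up to and including $z_t$, but not $i_t$. Then $\{t<n_E\}\in\mathcal F_t$. Given $\mathcal F_t$, the pair $(i_t,i_{t+1})$ has the law used in Step 3.

Fix $w$ and take the minus sign. The variable $X_t=\Delta^-_{i_ti_{t+1}}/48$ is $\mathcal F_{t+2}$-measurable. By the second part of (6) and Fatou's lemma, the product of $e^{X_t-y(z_t)}$ over even $t<n_E$ has mean at most $1$. The same holds for odd $t$. The sum $\sum_{t<n_E}48X_t$ telescopes and is at least $-2$. So with probability at least $1-2\delta'$,
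$$n_E\langle m,Y^-(w)\rangle\ge-2-96\log(1/\delta').$$

A Chernoff bound for the restart coins gives $n_E\ge NH/2$, except with probability $e^{-N/6}\le\delta$. Each $Y_i^-$ is $5$-Lipschitz in the sup norm. Take a union bound over a $\frac1{NH}$-net of the cube with at most $(3NH)^d$ points. With probability at least $1-2\delta$, it gives $\langle m,Y^-(w)\rangle\ge-Cd\iota/(NH)$ for all $w$ in the cube.

*Step 5: conclusion.* By (5), every $u\in\mathcal G^d$ satisfies
$$\langle\bar x-m,u\rangle-\tfrac34\langle\bar x+m,u^2\rangle\le\beta:=Cd\iota\,(H/K+1/N).$$
Taking $u=\frac12\mathbf 1_J$ proves the second claim.

If $\beta\le1$, pick $a\in\mathcal G\cap[\sqrt\beta/2,\sqrt\beta]$ and take $u=a\operatorname{sign}(\bar x-m)$. This gives $\|\bar x-m\|_1\le4\sqrt\beta$, which is trivial when $\beta>1$.

Two further bounds each hold with probability at least $1-\delta$:
$$\Big\|\bar x-\frac1K\sum_k\mu^{\pi^k}\Big\|_1\le C\sqrt{d\iota/K},\qquad\|m-\mu^E\|_1\le C\sqrt{d\iota/N}.$$
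Both use a union bound over sign vectors $\sigma$. The first follows from Azuma's inequality. For the second, the episode sums $\sum_{z\in\tau}\langle\sigma,\phi(z)-\mu^E\rangle$ are independent and centered. They are bounded by $2|\tau|$, hence subexponential at scale $O(H)$. Apply Bernstein's inequality and divide by $n_E\ge NH/2$, an event already counted in Step 4.

The first claim now follows from $\mathrm{Regret}(K)=H\|\sum_k(\mu^{\pi^k}-\mu^E)\|_1$. ∎

### A.4 Proof of Proposition 2

Let $d=2n+1$, with coordinates $0$ and $(i,\pm1)$ for $i\in[n]$. The states are an initial state, a state $s_x$ for each $x\in\{\pm1\}^n$, and an absorbing dead state.

At any live state, action $x\in\{\pm1\}^n$ has feature $\phi_x=\frac1n\sum_ie_{(i,x_i)}$. A further action $\bot$ leads to the dead state. Both $\bot$ and the dead state have feature $e_0$. The cost vector is $u=e_0$.

Draw $\sigma\in\{\pm1\}^n$ uniformly, and let $a(x)$ be the fraction of coordinates on which $x$ agrees with $\sigma$. Action $x$ leads to $s_x$ with probability $p(x)=\max\{\frac34,a(x)\}$, and to the dead state otherwise.

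The expert starts with $\sigma$. At $s_x$ it plays $\sigma$ with probability $a(x)/p(x)$, and $\bot$ otherwise. Its mean feature after $x$ is $a(x)\phi_\sigma+(1-a(x))e_0$. Thus Assumption 2 holds for the stochastic matrix $T$ whose rows $(i,\sigma_i)$ equal $\phi_\sigma$ and whose other rows equal $e_0$. The expert has value $0$.

In the reference MDP with $p\equiv\frac34$, every policy has $\langle u,\mu^\pi\rangle\ge1-4/H\ge\frac12$. Run the learner's output as episode $K+1$. Couple the true and reference MDPs until an action with $a(x)>\frac34$ is played.

The reference run is independent of $\sigma$ and has $(K+1)H$ actions on average. By Hoeffding's inequality, the coupling fails with probability at most $(K+1)He^{-n/8}\le\frac14$. The last pair of episode $K+1$ therefore has expected cost at least $\frac14$. ∎

### A.5 Proof of Proposition 3

Take absorbing states $1,\dots,d$ with features $e_1,\dots,e_d$, and let row $j$ of $M$ lead to state $j$. For each $i\le d/2$, add a free state whose two actions have features $e_{2i-1}$ and $e_{2i}$.

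Let $\Delta=\sqrt{d/(128K)}$ and draw $\sigma\in\{\pm1\}^{d/2}$ uniformly. The initial distribution gives mass $1/d$ to each free state, and masses $\frac2d(\frac14\pm\sigma_i\Delta)$ to states $2i-1$ and $2i$. The expert takes the first action with probability $\frac12-2\sigma_i\Delta$. Its feature sequence repeats one uniformly random basis vector, so it is independent of $\sigma$.

Let $p_i$ be the learner's probability of the first action at free state $i$, averaged over its $K$ policies. Then
$$\mathrm{Regret}(K)=HK\cdot\frac4d\sum_{i\le d/2}\Big|\sigma_i\Delta+\tfrac12\big(p_i-\tfrac12\big)\Big| .$$
Only the initial states carry information about $\sigma$. Flipping $\sigma_i$ changes their joint law by a KL divergence of at most $64K\Delta^2/d=\frac12$. By Pinsker's inequality, $\sigma_i(p_i-\frac12)\ge0$ with probability at least $\frac14$. Hence $\mathbb E\,\mathrm{Regret}(K)\ge HK\Delta/2\ge H\sqrt{dK}/23$. ∎

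## B Technical Lemmas

**Lemma 1.** *Step 2 of Algorithm 1 always has a solution, which lies on an explicit rational curve.*

*Proof.* Write $A_k\bar w=A'w+a$. The curve $w(\lambda)=(\lambda I-A')^{-1}a$ is rational and tends to $0$ as $\lambda\to\infty$. Let $\lambda^*$ be the smallest $\lambda\ge1$ such that the curve, wherever defined, stays in $\mathcal W$ on $(\lambda,\infty)$.

By boundedness, all singularities in $[\lambda^*,\infty)$ are removable. By continuity, $\lambda^*w(\lambda^*)=A'w(\lambda^*)+a$. If $\lambda^*>1$, minimality forces $\|w(\lambda^*)\|=1$. ∎

**Lemma 2.** *In Algorithm 1, suppose that $\|g^k\|_*\le B/4$ for all $k$. Then for every $u\in\mathcal W$ and all numbers $r_k\le\langle g^k,\psi_u(w^k)-w^k\rangle$,*
$$\sum_k\Big(r_k-\frac{r_k^2}{2B}\Big)\le Bd^2\big(1+\log(1+B^2K)\big).$$

*Proof.* Let $A^\star=[\gamma T,\ (1-\gamma)u]$. Its columns lie in $\mathcal W$, so $\|A^\star\|_F^2\le d(d+1)$.

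When $\lambda_k>1$, we have $\|\zeta^k\|_*=\langle\zeta^k,w^k\rangle=1$. Hence $\langle\zeta^k,\psi_u(w^k)-w^k\rangle\le0$ and $\langle\tilde g^k,w^k\rangle\le0$. In every round, $\|\tilde g^k\|_2\le\|\tilde g^k\|_*\le B/2$. It follows that
$$r_k\le\langle\tilde g^k,A^\star\bar w^k-w^k\rangle\le B,$$
$$e_k:=B-\langle\tilde g^k,A_k\bar w^k-w^k\rangle=B-(\lambda_k-1)\langle\tilde g^k,w^k\rangle\ge B .$$

View $X_k=\tilde g^k(\bar w^k)^\top$ as a vector. Let $\Lambda_k=I+\sum_{j<k}X_jX_j^\top$ and $q_k=X_k^\top\Lambda_k^{-1}X_k$. Since $F_k(A)=\min F_k+\|A-A_k\|^2_{\Lambda_k}$,
$$\min F_{k+1}-\min F_k=\frac{e_k^2}{1+q_k}\ge B^2\big(1-\log(1+q_k)\big).$$
Summing over $k$ and comparing with $A^\star$ gives
$$B^2\big(K-\log\det\Lambda_{K+1}\big)\le F_{K+1}(A^\star)\le d(d+1)+\sum_k(B-r_k)^2 .$$
Finally, $\|X_k\|_2^2\le B^2(d+1)/4$, so $\log\det\Lambda_{K+1}\le d(d+1)\log(1+B^2K)$. Expand the squares and divide by $2B$. ∎

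**Lemma 3.** *Let $w,u\in\mathcal W$. Let $\tau=(z_0,\dots,z_{n-1})$ be generated by the expert or by a policy greedy for $w$. Define*
$$S(\tau;w,u)=\sum_{t<n}\Big[h(\langle\phi(z_t),\psi_u(w)\rangle)-h(\langle\phi(z_t),w\rangle)\Big]+h(\langle b,w\rangle)-h(\langle\phi(z_{n-1}),u\rangle).$$
*Then $\mathbb Ee^{-\kappa S}\le1$ for $0\le\kappa\le\alpha/4$.*

*Proof.* Let $V_t=\langle\phi(z_t),w\rangle$ for $t<n$, and $V_n=\langle\phi(z_{n-1}),u\rangle$. Let $\bar V_0=\langle b,w\rangle$ and $\bar V_{t+1}=\langle\phi(z_t),\psi_u(w)\rangle$. All these numbers lie in $[-1,1]$, and
$$-S=\sum_{t=0}^n\big[h(V_t)-h(\bar V_t)\big].$$

Condition on $z_0,\dots,z_t$, before the stopping coin is tossed. With probability $1-\gamma$, the episode stops and $V_{t+1}=\langle\phi(z_t),u\rangle$. Otherwise $V_{t+1}$ has mean at most $\langle\phi(z_t),Tw\rangle$, because the policy pays no more than the expert at the next state. So the conditional mean of $V_{t+1}$ is at most $\bar V_{t+1}$. Likewise $\mathbb EV_0\le\bar V_0$.

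On $[-1,1]$ we have $0\le h'\le2$ and $h''=-\alpha$, so $e^{\kappa h}$ is nondecreasing and concave. By Jensen's inequality, the partial products of $e^{\kappa[h(V_t)-h(\bar V_t)]}$, stopped at $n$, form a supermartingale with mean at most $1$. Fatou's lemma concludes the proof. ∎

**Lemma 4.** *Under Assumption 1, each column of $\Phi$ has constant sign. After flipping the negative columns, $\Phi$ is stochastic and $M$ can be taken stochastic.*

*Proof.* Let $\sigma_i$ be the sum of row $i$ of $M$, so that $|\sigma_i|\le\|M_i\|_1\le1$. For every $z$,
$$1=\sum_{s'}P(s'|z)=\sum_i\phi_i(z)\sigma_i\le\|\phi(z)\|_1\le1 .$$
Equality forces $\|\phi(z)\|_1=1$. It also forces $\sigma_i=\operatorname{sign}\phi_i(z)$ whenever $\phi_i(z)\ne0$, and then $\sigma_iM_i$ is a probability vector. Rows of $M$ that correspond to zero columns of $\Phi$ may be replaced by any distribution. Sign flips preserve $[-1,1]^d$, so they do not change the regret. ∎
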